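\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf Two-Sample Tests via Regression at Rates Faster than Estimation}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two distributions can be compared by regressing the group label on the observations. Kim, Lee and Lei (2019) showed that a regression estimator with mean integrated square error of order $n^{-a}$ detects alternatives at squared distance of order $n^{-a}$, under a condition that they verified for linear smoothers. We show that every linear smoother whose error bound holds for all covariate distributions gives a polynomially better test. Its separation rate is $n^{-2a/(1+a)}$ for $1/3<a<1$ and $n^{-a/(1-a)}$ for $0<a\le1/3$. The function class is arbitrary, the smoother is used as a black box, and the test is valid in finite samples. We prove that no method can extract a better guarantee from the same error bound. For $a>1/3$ the upper and lower bounds agree in the leading constant. We also show that no improvement over $n^{-a}$ is possible in general if either linearity or uniformity over covariate distributions is dropped.
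\end{abstract}

\section{Introduction}\label{sec:intro}

Consider testing $H_0:P_0=P_1$ against $H_1:P_0\ne P_1$ from samples of two distributions on a set $S\subseteq\mathbb R^D$. Attach to each observation $X$ a label $Y\in\{0,1\}$ that records its group, and put $m(x)=\mP(Y=1\mid X=x)$ and $\pi_1=\mP(Y=1)$. The null hypothesis says that $m$ equals the constant $\pi_1$. Any regression method therefore suggests a test, and one would like to read the power of that test from the known accuracy of the method.

\citet{kim2019} proved a general result of this kind. Suppose that an estimator has mean integrated square error (MISE) at most $\delta_n$ over a class $\mM$. Their Theorem~3.3 gives a permutation test with power against all $m\in\mM$ such that $\int(m-\pi_1)^2dP_X\ge C\delta_n$, provided that the permutation critical value is of order $\delta_n$. Their Corollary~3.1 verifies this proviso for linear smoothers. They observed that the resulting rate need not be optimal, and asked for matching upper and lower bounds.

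In this paper we determine the best testing guarantee that follows from a polynomial MISE bound. Table~\ref{tab} gives the answer. For linear smoothers the exponent improves at every $a\in(0,1)$. The improvement comes from a new statistic, which combines bagged versions of the smoother at several resample sizes, most importantly sizes far larger than $n$.

\begin{table}[h]
\centering
\caption{Squared separation guaranteed by a MISE bound of order $n^{-a}$ that holds for every covariate distribution. Optimality refers to the worst class satisfying the bound.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Estimator & \citet{kim2019} & This paper & Optimality\\
\midrule
linear smoother, $1/3<a<1$ & $n^{-a}$ & $n^{-2a/(1+a)}$ & rate and constant\\
linear smoother, $0<a\le1/3$ & $n^{-a}$ & $n^{-a/(1-a)}$ & rate\\
arbitrary & $n^{-a}$, with proviso & $n^{-a}$, no proviso & rate\\
\bottomrule
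\end{tabular}
\end{table}

\subsection{Motivating Example}\label{sec:motivation}

Let $m$ be Lipschitz on $[0,1]^2$ and let $\pi_1=1/2$. Averaging the labels within $k$ squares gives squared bias of order $1/k$ and variance of order $k/n$. Estimation calls for $k\asymp n^{1/2}$, and the guarantee of \citet{kim2019} is $n^{-1/2}$. A test, however, is affected only by the fluctuation of the variance term, which has order $\sqrt k/n$. This suggests $k\asymp n^{2/3}$ and the rate $n^{-2/3}$. In other words, the test should use the smoother that was designed for $N=n^{4/3}$ observations.

Two obstacles arise. First, a general smoother has no visible bandwidth, and $N$ observations are not available. We run it on $N$ points resampled from the data, which is legitimate because the MISE bound also applies to the empirical distribution.

Second, the signal may sit on observations that are alone in their squares. Each such point contributes the uninformative constant $(Y_i-1/2)^2=1/4$ to the sum of squared deviations of the fit from $1/2$. We therefore weight the points by their leverages, smooth again with a smaller $N$, and repeat. The signal lost at one stage is exactly the signal passed to the next, so the losses telescope.

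\subsection{Related Work}

That testing can be easier than estimation goes back to Ingster; see \citet{ingster1987}, and \citet{ermakov1990} for exact constants over ellipsoids. Optimal two-sample tests are known for smooth densities \citep{arias2018,kim2022} and for classes defined by a kernel operator \citep{hagrass2024}. \citet{gerber2023} attain optimal or nearly optimal rates with classifiers built for particular classes. Recent work in regression includes \citet{aronow2026} on binary responses and \citet{sang2026} on spectral regularization. All of these results use the structure of a given class. Analyses that allow a general learner, such as \citet{lundborg2024} and \citet{guo2025}, control power through its prediction error or the complexity of its class. The faster rates in \citet{lundborg2024} are obtained for spline estimators.

The closest general result concerns the Gaussian sequence model. \citet{gerber2024} observed in several models that the sample sizes for testing and for estimation at distance $\varepsilon$ satisfy $n_{\rm test}^2\asymp n_{\rm est}/\varepsilon^2$. This corresponds to our exponent $2a/(1+a)$. Building on \citet{neykov2023}, \citet{jia2025} establish this relation for quadratically convex orthosymmetric sets, and prove the upper bound on $n_{\rm test}$ whenever projection estimators are rate optimal. That model has no unknown design, and the results hold up to constants. We identify the exact constant for $a>1/3$, and show that with an unknown design the relation fails for $a<1/3$. Other costs of an unknown design appear in \citet{verzelen2018}, \citet{kong2018} and \citet{blais2021}.

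Several ingredients of our construction are classical. Bagging is due to \citet{breiman1996}, and \citet{buja2016} study arbitrary resample sizes. Deleting the diagonal of a quadratic form is standard in specification testing \citep{zheng1996}, and our truncated quadratic weights have the form used by \citet{ermakov1990}. Iterative reweighting by leverages is used for a different purpose by \citet{cohen2015}. One lower bound combines polynomial secret sharing \citep{shamir1979} with the counting argument of \citet{johnson1962}.

\subsection{Overview of this paper}

Section~\ref{sec:framework} defines the problem and the test. Section~\ref{sec:upper} bounds the testing error in terms of an arbitrary MISE sequence, derives the limiting power and gives examples. Section~\ref{sec:lower} contains the matching lower bounds. Proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Notation.} The class probability $\pi_1\in(0,1)$ is fixed, $\pi_0=1-\pi_1$ and $v=\pi_0\pi_1$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Euclidean, Frobenius and operator norms, $\one$ for the vector of ones and $\mI$ for an indicator. For a symmetric matrix $A$, the matrix $A_+$ is obtained by setting the negative eigenvalues to zero, and $\diag(A)$ by setting the off-diagonal entries to zero. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

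\section{Framework}\label{sec:framework}

\subsection{Metrics}

Let $P_X=\pi_0P_0+\pi_1P_1$. Specifying $(P_0,P_1)$ is the same as specifying a pair $(P_X,m)$ with $\int m\,dP_X=\pi_1$. Following \citet{kim2019}, we measure the discrepancy by
\[
\mT=\int_S\{m(x)-\pi_1\}^2dP_X(x).
\]
Let $\mM$ be any class of measurable functions from $S$ to $[0,1]$ that contains the constant $\pi_1$. Write $\mM(\rho)$ for the set of pairs with $m\in\mM$ and $\mT\ge\rho$. For $\alpha\in(0,1)$ and $\beta\in(0,1-\alpha)$, the \emph{minimum separation} $\rho_n^\star(\mM)$ is the infimum of all $\rho$ such that some level $\alpha$ test based on $n$ observations has type II error at most $\beta$ throughout $\mM(\rho)$.

A regression method $(\widehat m_N)_{N\ge1}$ has \emph{MISE bound} $(\delta_N)$ over $\mM$ if
\begin{equation}\label{eq:mise}
\sup_{m\in\mM}\mE\int_S(\widehat m_N-m)^2dQ\le\delta_N\quad\text{for every $N\ge1$ and every distribution $Q$ on $S$.}
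\end{equation}
Here $\widehat m_N$ is trained on $N$ independent pairs with $X\sim Q$ and $Y\mid X\sim\text{Bernoulli}(m(X))$. The method is a \emph{linear smoother} if
\[
\widehat m_N(x)=\sum_{r=1}^Nw_r(x;X_1,\dots,X_N)Y_r,\qquad\sum_{r=1}^Nw_r=1 .
\]

\begin{remark}
Condition \eqref{eq:mise} is the usual distribution-free form of a regression bound \citep{gyorfi2002}. \citet{kim2019} leave the marginal implicit in their MISE condition. Their conclusions are uniform over all pairs with $m\in\mM$, and we accordingly require the bound for every marginal. Proposition~\ref{prop:necessary} shows that this matters. They also require nonnegative weights and a class containing every constant, neither of which we need.
\end{remark}

\subsection{Test Statistic and Algorithm}

Given the data $\{(X_i,Y_i)\}_{i=1}^n$, a probability vector $q$ on $\{1,\dots,n\}$ and an integer $N\ge1$, draw indices $\iota_1,\dots,\iota_N$ independently from $q$. Define the $n\times n$ matrices $W$ and $V=V(q,N)$ by
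\begin{equation}\label{eq:W}
W_{il}=\mE_\iota\sum_{r=1}^Nw_r(X_i;X_{\iota_1},\dots,X_{\iota_N})\,\mI(\iota_r=l),\qquad V_{il}=\sqrt{q_i/q_l}\;W_{il},
\end{equation}
with $V_{il}=0$ if $q_l=0$. Thus $W$ is the hat matrix of the bagged smoother.

\begin{algo}[Chained regression test]\label{alg}
The inputs are a linear smoother, a \emph{chain} of positive integers $N_0,\dots,N_J$, a threshold $\lambda\in(0,1)$ and a level $\alpha$.
\begin{enumerate}
\item[(1)] Set $\Lambda_0=I$. For $j=0,\dots,J$, let $q$ be the diagonal of $\Lambda_j/\tr\Lambda_j$ and compute
\begin{gather*}
V_j=V(q,N_j),\qquad H_j=\big\{I-\lambda^{-1}(I-V_j)^\top(I-V_j)\big\}_+,\\
A_j=\Lambda_j^{1/2}H_j\Lambda_j^{1/2},\qquad\Lambda_{j+1}=\diag(A_j).
\end{gather*}
If $\Lambda_j=0$, set $A_j=\Lambda_{j+1}=0$.
\item[(2)] With $K=\sum_{j=0}^J(A_j-\Lambda_{j+1})$ and $\widehat\pi_1=n^{-1}\sum_iY_i$, compute
\[
\widehat T=\sum_{i\ne l}K_{il}(Y_i-\widehat\pi_1)(Y_l-\widehat\pi_1).
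\]
\item[(3)] Let $t_\alpha$ be the upper $\alpha$ quantile of $\widehat T$ under a uniform permutation of the labels. Reject $H_0$ if $\widehat T>t_\alpha$.
\end{enumerate}
\end{algo}

The matrix $K$ has zero diagonal and does not depend on the labels. Hence nothing is refitted during the permutations, and the sample is not split. Our power results concern the exact expectation in \eqref{eq:W}. The level is unaffected if it is replaced by a Monte Carlo average.

\subsection{Sampling Schemes}\label{sec:sampling}

Under \emph{i.i.d.\ sampling} the $n$ pairs are independent with law determined by $(P_X,m)$. Under \emph{separate sampling} the group sizes are fixed at $n\pi_0$ and $n\pi_1$. Each scheme can imitate the other. Put $n_\pm=n\pm\lceil n^{2/3}\rceil$.
\begin{itemize}
\item From a separate sample, draw $n_-$ independent Bernoulli$(\pi_1)$ labels and give each the next unused observation of its group. This yields an i.i.d.\ sample unless a group runs out.
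\item From an i.i.d.\ sample of size $n_+$, keep the first $n\pi_0$ and $n\pi_1$ members of the two groups. This yields a separate sample unless a group is too small.
\end{itemize}
By Chebyshev's inequality each exception has probability $O(n^{-1/3})$. Accepting $H_0$ when it occurs preserves the level of any test. Under separate sampling, our tests are understood to be applied after the first conversion. All results below hold for both schemes, and only the i.i.d.\ bound \eqref{eq:mise} is ever required.

\section{Global Two-Sample Tests via Linear Smoothers}\label{sec:upper}

\subsection{The MISE and Testing Error}

Put $k_j=N_j\delta_{N_j}$, which plays the role of the degrees of freedom at stage $j$, and use the convention $\delta_{N_{J+1}}=1$. The next proposition says that $K$ has small norm and yet retains the signal, although its diagonal vanishes. It holds for every configuration of the covariates.

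\begin{proposition}\label{prop:K}
Let a linear smoother satisfy \eqref{eq:mise}. Then
\[
\|K\|_{\op}\le J+1,\qquad\|A_j-\Lambda_{j+1}\|_F^2\le\|A_j\|_F^2\le\frac{k_j}{v(1-\lambda)} .
\]
Moreover, let $g_i=m(X_i)-c$ with $m\in\mM$ and $c\in[0,1]$. Then $\|(I-V_0)g\|^2\le n\delta_{N_0}$ and
\begin{equation}\label{eq:signal}
g^\top Kg\ge\|g\|^2-\frac{\|(I-V_0)g\|^2}{\lambda}-\frac1{v\lambda(1-\lambda)}\sum_{j=0}^Jk_j\delta_{N_{j+1}} .
\end{equation}
\end{proposition}

This leads to our main theorem, in which the sequence $(\delta_N)$ is arbitrary.

\begin{theorem}\label{thm:main}
Let a linear smoother satisfy \eqref{eq:mise}. For any chain $N_0,\dots,N_J$, put $\ell=\log(e/\alpha)$ and
\begin{equation}\label{eq:Delta}
\Delta_n=\delta_{N_0}+\frac1n\sum_{j=0}^J\Big(\sqrt{\ell k_j}+k_j\delta_{N_{j+1}}+\ell+J\Big).
\end{equation}
There is a constant $C_1$, depending only on $\pi_1,\lambda,\beta$, such that Algorithm~\ref{alg} satisfies
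\begin{align*}
&\bullet\ \text{Type I error: }\ \sup_{P_0=P_1}\mP(\widehat T>t_\alpha)\le\alpha,\\
&\bullet\ \text{Type II error: }\ \sup_{\mM(C_1\Delta_n)}\mP(\widehat T\le t_\alpha)\le\beta .
\end{align*}
This holds for all $n\ge2$ under i.i.d.\ sampling. Under separate sampling the second bound requires $n$ to exceed a constant depending on $\pi_1$ and $\beta$.
\end{theorem}

Applying \eqref{eq:mise} to $m\equiv\pi_1$ gives $N\delta_N\ge v$. The chain with the single term $N_0=n$ therefore has $\Delta_n\asymp\delta_n$, which is the rate of \citet{kim2019}. Longer chains do better. Call a chain \emph{dyadic} if it has the form $2^J,2^{J-1},\dots,1$.

\begin{corollary}[Upper bound]\label{cor:rate}
Let $\delta_N=C_0N^{-a}$ with $0<a<1$, and fix $\alpha,\beta,\lambda$.
\begin{enumerate}
\item[(i)] The dyadic chain with $N_0\asymp\min\{n^{2/(1+a)},n^{1/(1-a)}\}$ has
\[
\Delta_n\lesssim\begin{cases}n^{-2a/(1+a)},&a\ge1/3,\\ n^{-a/(1-a)},&a\le1/3.\end{cases}
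\]
\item[(ii)] Let $\bar J=\lceil2\log_2n\rceil$. Run the dyadic chains with $J=0,\dots,\bar J$, each at level $\alpha/(\bar J+1)$, and reject if any of them rejects. This level $\alpha$ test uses neither $a$ nor $C_0$. For large $n$ its type II error is at most $\beta$ on $\mM(\rho)$ for some
\[
\rho\lesssim\max\Big\{\big(n^{-1}\sqrt{\log\log n}\big)^{2a/(1+a)},\ n^{-a/(1-a)}\Big\}.
\]
\end{enumerate}
The constants do not depend on the class or on the smoother.
\end{corollary}

Part (ii) uses the familiar aggregation over scales of \citet{spokoiny1996}.

\subsection{Limiting Power}

For $a>1/3$ the first stage of the chain can be made to dominate, and the analysis becomes exact. For $t>0$ define
\begin{equation}\label{eq:rho}
\rho_n(t)=\left\{\frac{C_0}{a^a(1-a)^{1-a}}\left(\frac{2vt^2}{n^2}\right)^a\right\}^{1/(1+a)}.
\end{equation}

\begin{theorem}\label{thm:sharp}
Let a linear smoother satisfy \eqref{eq:mise} with $\delta_N=C_0N^{-a}$ and $1/3<a<1$. Fix $t>0$ and take
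\[
\lambda=1-a^2,\qquad N_0=\Big\lceil\Big(\frac{C_0}{(1-a)\rho_n(t)}\Big)^{1/a}\Big\rceil .
\]
Let $N_1>\dots>N_J=1$ be the powers of two not exceeding $N_0/\log n$. Then
\[
\liminf_{n\to\infty}\ \inf_{\mM(\rho_n(t))}\mP(\widehat T>t_\alpha)\ge\Phi(t-z_\alpha).
\]
The set $S$, the class and the smoother may all change with $n$.
\end{theorem}

\subsection{Examples}

Smoothers satisfying \eqref{eq:mise} can be built from approximation bounds alone. The following lemma is a variant of the leave-one-out device of \citet{forster2002}.

\begin{lemma}\label{lem:loo}
Let $\Psi=\Psi(x_1,\dots,x_{N+1})$ be a measurable choice of an orthogonal projection of $\mathbb R^{N+1}$ with rank at most $L$ and $\Psi\one=\one$. Suppose that reordering the points reorders its rows and columns in the same way. Then there is a linear smoother such that, for all $Q$ and $m$,
\[
\mE\int(\widehat m_N-m)^2dQ\le2\,\mE b+\frac{3L}N,\qquad b=\frac{\|(I-\Psi)(m(X_i))_{i\le N+1}\|^2}{N+1},
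\]
where $X_1,\dots,X_{N+1}$ are i.i.d.\ from $Q$. Its weights are nonnegative if the entries of $\Psi$ are.
\end{lemma}

If $b\lesssim L^{-2r}$ can be achieved for every $L$, the lemma gives $a=2r/(2r+1)$. Corollary~\ref{cor:rate} then improves the separation from $n^{-2r/(2r+1)}$ to $n^{-4r/(4r+1)}$ when $r\ge1/4$, and to $n^{-2r}$ when $r<1/4$. None of the following cases places a condition on $P_X$ beyond its support.
\begin{itemize}
\item \textbf{H\"older classes.} For smoothness $s$ on $[0,1]^D$, piecewise polynomials give $r=s/D$. When $s\ge D/4$ the separation is $n^{-4s/(4s+D)}$, which is minimax by the argument of \citet{ingster1987}. Indeed, take the uniform design and $k$ disjoint mean-zero bumps with random signs and height of order $k^{-s/D}$. The likelihood ratio has second moment at most $\exp\{n^2\mT^2/(2v^2k)\}$. We make no claim of optimality for this class when $s<D/4$.
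\item \textbf{Intrinsic dimension.} Let $m$ be Lipschitz, and let $S$ be covered by $O(h^{-d})$ balls of radius $h$ for each $h\le1$. Piecewise constants give $r=1/d$, whatever the value of $D$.
\item \textbf{Kernel classes.} Let $m-\pi_1$ have norm at most $R$ in the Hilbert space of a kernel bounded by one. Project onto $\one$ and the eigenvectors of the normalized Gram matrix with eigenvalue above $1/L$. There are fewer than $L$ of these, and $b\le R^2/L$. The separation improves from $n^{-1/2}$ to $n^{-2/3}$ in every dimension.
\end{itemize}

\section{Minimax Optimality}\label{sec:lower}

\subsection{Optimality over Classes with a Given MISE}

The guarantees above depend on the class only through its MISE bound, as do those of \citet{kim2019}. The benchmark for a result of this type is
\[
\overline\rho_n=\sup\big\{\rho_n^\star(\mM):\text{some linear smoother satisfies \eqref{eq:mise} over $\mM$ with $\delta_N=C_0N^{-a}$}\big\},
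\]
where the supremum runs over $S$ and $\mM$. The tests competing in $\rho_n^\star(\mM)$ are unrestricted and may use full knowledge of the class.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix $C_0\ge1$, $\alpha\in(0,1)$ and $\beta\in(0,1-\alpha)$. As $n\to\infty$:
\begin{enumerate}
\item[(i)] if $1/3<a<1$, then $\overline\rho_n=(1+o(1))\,\rho_n(z_\alpha+z_\beta)$;
\item[(ii)] if $0<a\le1/3$, then $\overline\rho_n\asymp n^{-a/(1-a)}$.
\end{enumerate}
Both statements remain true if only smoothers with nonnegative weights are allowed.
\end{theorem}

The two regimes have different causes. In (i) the design is known and the limit is set by label noise. In (ii) the signal is encoded in the support of $P_X$, about which $n$ observations reveal almost nothing. Thus neither $\sqrt{\ell k_j}$ nor $k_j\delta_{N_{j+1}}$ can be removed from \eqref{eq:Delta}.

\begin{remark}
The MISE of a linear smoother at a constant $c$ is $c(1-c)/v$ times its MISE at $\pi_1$. Adding all constants to $\mM$ therefore multiplies $\delta_N$ by at most $1/(4v)$. Under the extra requirements of \citet{kim2019}, Theorem~\ref{thm:lower} holds unchanged when $\pi_1=1/2$, and its rates hold for any $\pi_1$ when $C_0\ge1/(4v)$.
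\end{remark}

\subsection{Nonlinear Estimators and Restricted Designs}

We finish by showing that both of our structural assumptions are needed. For completeness we first record that the rate $\delta_n$ is available for any estimator without a condition on the critical value. The statistic is a special case of the projected covariance idea of \citet{lundborg2024}.

\begin{proposition}\label{prop:necessary}
Fix $\alpha\in(0,1)$, $\beta\in(0,1-\alpha)$ and $a\in(0,1)$. There are constants $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] If any estimator satisfies \eqref{eq:mise}, a level $\alpha$ permutation test has type II error at most $\beta$ on $\mM(C\delta_{\lfloor n/3\rfloor}+C/n)$.
\item[(ii)] There is a class $\mM$, containing all constants, over which a nonlinear estimator satisfies \eqref{eq:mise} with $\delta_N=N^{-a}$, and for which $\rho_n^\star(\mM)\ge cn^{-a}$.
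\item[(iii)] There is a set of pairs $(P_X,m)$, all with $\mT\ge cn^{-a}$, against which no level $\alpha$ test has uniform power $1-\beta$, although a linear smoother with nonnegative weights has MISE at most $N^{-a}$, for every $N$, at each of these pairs and at every null pair.
\end{enumerate}
\end{proposition}

\section{Conclusions}

We have identified the testing rate implied by a distribution-free polynomial MISE bound. For general estimators it equals the estimation rate. For linear smoothers it is polynomially faster and changes form at $a=1/3$, and above that point the chained regression test also attains the best constant.

Some questions remain. We do not know the exact constant for $a\le1/3$, and we have not proved that the iterated logarithm in Corollary~\ref{cor:rate}(ii) is necessary. It would also be useful to know how many Monte Carlo draws in \eqref{eq:W} suffice to preserve the power. Finally, Theorem~\ref{thm:lower} concerns the hardest class with a given MISE bound, and an individual class may allow a faster test.

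\begin{thebibliography}{99}\small
\bibitem[Adamczak(2015)]{adamczak2015} Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.}, 20. Numbering as in arXiv:1409.8457.
\bibitem[Adamczak et al.(2016)]{acw2016} Adamczak, R., Chafa\"i, D., and Wolff, P. (2016). Circular law for random matrices with exchangeable entries. \emph{Random Structures Algorithms}, 48. Numbering as in arXiv:1402.3660.
\bibitem[Arias-Castro et al.(2018)]{arias2018} Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.}, 30.
\bibitem[Aronow and Lopatto(2026)]{aronow2026} Aronow, P. M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.
\bibitem[Blais et al.(2021)]{blais2021} Blais, E., Ferreira Pinto Jr., R., and Harms, N. (2021). VC dimension and distribution-free sample-based testing. In \emph{STOC}.
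\bibitem[Breiman(1996)]{breiman1996} Breiman, L. (1996). Bagging predictors. \emph{Machine Learning}, 24.
\bibitem[Buja and Stuetzle(2016)]{buja2016} Buja, A. and Stuetzle, W. (2016). Smoothing effects of bagging: von Mises expansions of bagged statistical functionals. arXiv:1612.02528.
\bibitem[Cohen et al.(2015)]{cohen2015} Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. In \emph{ITCS}.
\bibitem[de Jong(1987)]{dejong1987} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields}, 75.
\bibitem[Ermakov(1990)]{ermakov1990} Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.}, 35.
\bibitem[Forster and Warmuth(2002)]{forster2002} Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64.
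\bibitem[Gerber et al.(2023)]{gerber2023} Gerber, P. R., Han, Y., and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.
\bibitem[Gerber and Polyanskiy(2024)]{gerber2024} Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. \emph{IEEE Trans. Inform. Theory}, 70.
\bibitem[Guo et al.(2025)]{guo2025} Guo, W., Lee, J., and Toulis, P. (2025). ML-assisted randomization tests for detecting treatment effects in A/B experiments. arXiv:2501.07722.
\bibitem[Gy\"orfi et al.(2002)]{gyorfi2002} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem[Hagrass et al.(2024)]{hagrass2024} Hagrass, O., Sriperumbudur, B. K., and Li, B. (2024). Spectral regularized kernel two-sample tests. \emph{Ann. Statist.}, 52.
\bibitem[Ingster(1987)]{ingster1987} Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab. Appl.}, 31.
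\bibitem[Jia and Polyanskiy(2025)]{jia2025} Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.
\bibitem[Johnson(1962)]{johnson1962} Johnson, S. M. (1962). A new upper bound for error-correcting codes. \emph{IRE Trans. Inform. Theory}, 8.
\bibitem[Kim et al.(2022)]{kim2022} Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. \emph{Ann. Statist.}, 50.
\bibitem[Kim et al.(2019)]{kim2019} Kim, I., Lee, A. B., and Lei, J. (2019). Global and local two-sample tests via regression. \emph{Electron. J. Stat.}, 13. arXiv:1812.08927.
\bibitem[Kong and Valiant(2018)]{kong2018} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem[Lundborg et al.(2024)]{lundborg2024} Lundborg, A. R., Kim, I., Shah, R. D., and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.}, 52.
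\bibitem[Neykov(2023)]{neykov2023} Neykov, M. (2023). Signal detection with quadratically convex orthosymmetric constraints. arXiv preprint.
\bibitem[Sang et al.(2026)]{sang2026} Sang, S., Lin, S.-B., and Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.
\bibitem[Shamir(1979)]{shamir1979} Shamir, A. (1979). How to share a secret. \emph{Commun. ACM}, 22.
\bibitem[Spokoiny(1996)]{spokoiny1996} Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.}, 24.
\bibitem[Verzelen and Gassiat(2018)]{verzelen2018} Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 24.
\bibitem[Zheng(1996)]{zheng1996} Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. \emph{J. Econometrics}, 75.
\end{thebibliography}

\appendix
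\section{Proofs}\label{sec:proofs}

We work under i.i.d.\ sampling. The results for separate sampling follow from Section~\ref{sec:sampling} by applying the upper bounds at size $n_-$ and the lower bounds at size $n_+$, because $n_\pm/n\to1$ and the conversions change the power by $O(n^{-1/3})$. Finite sets $S$ are regarded as subsets of $\mathbb R^D$ through an arbitrary embedding. The letter $C$ denotes a constant whose value may change.

Write $m_i=m(X_i)$, $\bfm=(m_i)_{i\le n}$ and $\sigma_i^2=m_i(1-m_i)$. Let $\Pi=I-\one\one^\top/n$ be the centering matrix. For a vector $y$, let $y_\eta$ be its rearrangement by a uniform random permutation $\eta$.

\subsection{Proof of Proposition~\ref{prop:K}}

Treat the covariates as fixed.

\medskip\noindent\textbf{$\bullet$ One resampling step.}
Apply \eqref{eq:mise} to the distribution $Q$ of $X_{\iota_1}$, where $\iota_1\sim q$. The training covariates are $X_{\iota_1},\dots,X_{\iota_N}$, and their labels are drawn afresh and independently. With $w_{ir}=w_r(X_i;X_{\iota_1},\dots,X_{\iota_N})$, the bias--variance decomposition gives
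\[
\sum_iq_i\,\mE_\iota\Big(\sum_rw_{ir}m_{\iota_r}-m_i\Big)^2+\sum_iq_i\,\mE_\iota\sum_rw_{ir}^2\sigma_{\iota_r}^2\le\delta_N .
\]
By Jensen's inequality the first term is at least $\sum_iq_i\{(W\bfm)_i-m_i\}^2$. Let $\Lambda$ be the diagonal matrix with entries $q_i$. Since $W\one=\one$ and $\Lambda^{1/2}W=V\Lambda^{1/2}$, this sum equals $\|(I-V)\Lambda^{1/2}g\|^2$. For the second term, the Cauchy--Schwarz inequality gives
\[
W_{il}^2\le Nq_l\;\mE_\iota\sum_rw_{ir}^2\,\mI(\iota_r=l).
\]
Therefore
\begin{equation}\label{eq:onestep}
\|(I-V)\Lambda^{1/2}g\|^2+\frac1N\sum_{i,l}V_{il}^2\sigma_l^2\le\delta_N .
\end{equation}
Use \eqref{eq:onestep} at stage $j$, once for $m$ and once for the constant $\pi_1$. This yields
\begin{equation}\label{eq:two}
\|(I-V_j)\Lambda_j^{1/2}g\|^2\le\delta_{N_j}\tr\Lambda_j,\qquad\|V_j\|_F^2\le k_j/v .
\end{equation}
In particular $\|(I-V_0)g\|^2\le n\delta_{N_0}$.

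\medskip\noindent\textbf{$\bullet$ Norm bounds.}
Take a singular value decomposition $I-V_j=\sum_{r=1}^nu_r\varphi_r\psi_r^\top$. Then $V_j^\top\varphi_r=\varphi_r-u_r\psi_r$ has norm at least $|1-u_r|$, so
\begin{equation}\label{eq:singular}
\sum_r(1-u_r)^2\le\|V_j\|_F^2\le k_j/v .
\end{equation}
The eigenvalues of $H_j$ are $(1-u_r^2/\lambda)_+$. They are at most $(1-u_r)^2/(1-\lambda)$, because $u^2/\lambda+(1-u)^2/(1-\lambda)\ge1$ for every $u$.

Since $0\preceq H_j\preceq I$, induction gives $0\preceq A_j\preceq\Lambda_j\preceq I$. Hence
\begin{equation}\label{eq:trace}
\|A_j\|_F^2\le\tr A_j=\tr\Lambda_{j+1}\le\tr H_j\le\frac{k_j}{v(1-\lambda)} .
\end{equation}
Deleting the diagonal does not increase the Frobenius norm. Both $A_j$ and $\Lambda_{j+1}$ lie between $0$ and $I$, so their difference has operator norm at most one, and $\|K\|_{\op}\le J+1$.

\medskip\noindent\textbf{$\bullet$ Telescoping.}
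Every symmetric matrix $A$ satisfies $A_+\succeq A$. Consequently
\[
g^\top(A_j-\Lambda_{j+1})g\ge g^\top\Lambda_jg-g^\top\Lambda_{j+1}g-\lambda^{-1}\|(I-V_j)\Lambda_j^{1/2}g\|^2 ,
\]
where all terms are zero if $\Lambda_j=0$. Sum over $j$. The first two terms on the right add up to $\|g\|^2-g^\top\Lambda_{J+1}g$, and $g^\top\Lambda_{J+1}g\le\tr\Lambda_{J+1}$ because $|g_i|\le1$. Bound the last term for $j\ge1$ by \eqref{eq:two}, and then all the traces by \eqref{eq:trace}. This gives \eqref{eq:signal}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Under $H_0$ the labels are exchangeable given the covariates, and $K$ depends on the covariates alone. So the permutation test has level $\alpha$. Now fix a pair in $\mM(C_1\Delta_n)$.

\medskip\noindent\textbf{$\bullet$ The critical value.}
Theorem~3.1 of \citet{acw2016} states that, for $y\in[0,1]^n$ and any convex 1-Lipschitz function $f$,
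\[
\mP\big(|f(y_\eta)-\mE f(y_\eta)|\ge x\big)\le2e^{-cx^2}
\]
with a universal $c>0$. Theorem~2.3 of \citet{adamczak2015} states that a mean-zero random vector $Z$ with this property satisfies
\[
\mP\big(|Z^\top KZ-\mE Z^\top KZ|\ge x\big)\le2\exp\Big\{-c'\min\Big(\frac{x^2}{\|K\|_F^2},\frac x{\|K\|_{\op}}\Big)\Big\},
\]
where $c'>0$ depends only on $c$. Apply this to $Z=\Pi Y_\eta$, conditionally on the data. Since $K$ has zero diagonal,
\[
|\mE_\eta Z^\top KZ|=\frac{\|\Pi Y\|^2\,|\one^\top K\one|}{n(n-1)}\le\|K\|_{\op}.
\]
By Proposition~\ref{prop:K}, it follows that
\begin{equation}\label{eq:crit}
t_\alpha\le C\big(\sqrt\ell\,\|K\|_F+\ell\|K\|_{\op}\big)\le Cn\Delta_n .
\end{equation}

\medskip\noindent\textbf{$\bullet$ The covariates.}
Put $g=\Pi\bfm$ and $h=\bfm-\pi_1\one$. The variable $\|h\|^2$ has mean $n\mT$ and variance at most $n\mT$. The difference $\|h\|^2-\|g\|^2=n(\overline m-\pi_1)^2$ has mean $\mT$. Therefore
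\begin{equation}\label{eq:design}
\mE\big|\|h\|^2-n\mT\big|+\mE\big|\|g\|^2-n\mT\big|\le3\sqrt{n\mT}.
\end{equation}
As $n\mT\ge C_1$, we have $\|g\|^2\ge n\mT/2$ with probability at least $1-6/\sqrt{C_1}$.

\medskip\noindent\textbf{$\bullet$ The labels.}
Put $\xi=Y-\bfm$. Since $\Pi Y=g+\Pi\xi$,
\begin{equation}\label{eq:decomp}
\widehat T=g^\top Kg+\xi^\top K\xi+R,\qquad R=2g^\top K\Pi\xi-2\overline\xi\,\one^\top K\xi+\overline\xi^{\,2}\one^\top K\one .
\end{equation}
Given the covariates, the $\xi_i$ are independent and centered with variance at most $1/4$. Hence
\begin{equation}\label{eq:noise}
\mE[\,|R|\mid X]\le\|K\|_{\op}(\|g\|+1),\qquad\mE[(\xi^\top K\xi)^2\mid X]\le\|K\|_F^2/8 .
\end{equation}
Note that $(J+1)^2\le n\Delta_n$. By Markov's inequality, with probability at least $1-\beta/2$,
\[
|\xi^\top K\xi|+|R|\le\frac2\beta\big\{(J+1)(\|g\|+1)+\|K\|_F\big\}\le\frac{\|g\|^2}2+Cn\Delta_n .
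\]
Proposition~\ref{prop:K} gives $g^\top Kg\ge\|g\|^2-Cn\Delta_n$. Altogether, $\widehat T-t_\alpha\ge n\mT/4-Cn\Delta_n$ with probability at least $1-\beta/2-6/\sqrt{C_1}$, where $C$ depends only on $\pi_1,\lambda,\beta$. Any $C_1>\max\{4C,144/\beta^2\}$ proves the claim. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Consider a dyadic chain starting at $N\lesssim n^2$. Then $\sum_j\sqrt{k_j}\lesssim N^{(1-a)/2}$. Also $\sum_jk_j\delta_{N_{j+1}}\lesssim\sum_jN_j^{1-2a}$. This is $O(N^{1-2a})$ for $a\le1/3$. For $a\ge1/3$ it is $O(N^{(1-a)/2})$, since then $1-2a\le(1-a)/2$. Thus
\[
\Delta_n\lesssim N^{-a}+n^{-1}\big(\sqrt\ell\,N^{(1-a)/2}+N^{1-2a}+\ell\log^2n\big).
\]
Take $N\asymp\min\{(n/\sqrt\ell)^{2/(1+a)},n^{1/(1-a)}\}$. If $\ell\lesssim\log\log n$, every term is $O(N^{-a})$. Part (i) is the case of constant $\ell$. In part (ii), $\ell\asymp\log\log n$, a suitable $N$ is among those tried, and the union bound controls the level. \qed

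\subsection{Proof of Theorem~\ref{thm:sharp}}

We use the following case of Theorem~5.2 of \citet{dejong1987}. Let $\xi^0_i$ be i.i.d.\ centered Bernoulli$(\pi_1)$ variables, and let $K=K_n$ be deterministic symmetric matrices with zero diagonal and $\|K\|_{\op}/\|K\|_F\to0$. Then
\begin{equation}\label{eq:dejong}
\frac{(\xi^0)^\top K\xi^0}{\sqrt2\,v\|K\|_F}\overset d\longrightarrow N(0,1).
\end{equation}
The same limit holds under permutations.

\begin{lemma}\label{lem:perm}
Let $K$ be as above, and let $y\in\{0,1\}^n$ be deterministic with $\overline y\to\pi_1$. Then $(\Pi y_\eta)^\top K(\Pi y_\eta)/(\sqrt2\,v\|K\|_F)$ converges in distribution to $N(0,1)$.
\end{lemma}

\begin{proof}
We first show that, if $n\ge4$ and the coordinates of $x$ and of $z$ sum to zero, then
\begin{equation}\label{eq:bilinear}
\mE_\eta(x_\eta^\top Kz_\eta)^2\le Cn^{-2}\|K\|_F^2\|x\|^2\|z\|^2 .
\end{equation}
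Expand the square into terms $K_{ij}K_{kl}\,\mE[x_{\eta_i}z_{\eta_j}x_{\eta_k}z_{\eta_l}]$ with $i\ne j$ and $k\ne l$. Suppose that the four indices take $r\in\{2,3,4\}$ distinct values. The expectation is then a sum over distinct $r$-tuples, divided by $n(n-1)\cdots(n-r+1)$.

By inclusion--exclusion, that sum is a fixed linear combination of products of unrestricted sums. Products containing $\sum_ix_i$ or $\sum_iz_i$ vanish. The others are $\|x\|^2\|z\|^2$, $(x^\top z)^2$ and $\sum_ix_i^2z_i^2$. The expectation is therefore at most $Cn^{-r}\|x\|^2\|z\|^2$ in absolute value. Since $2|K_{ij}K_{kl}|\le K_{ij}^2+K_{kl}^2$, the corresponding coefficients have total absolute value at most $Cn^{r-2}\|K\|_F^2$. This proves \eqref{eq:bilinear}.

Now let $U_1,\dots,U_n$ be i.i.d.\ uniform on $[0,1]$. Put $y_i^*=\mI(U_i\le\pi_1)$, and let $y'$ indicate the $n\overline y$ smallest $U_i$. Then $y'$ has the law of $y_\eta$, and
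\[
\mE\|y'-y^*\|^2=\mE\Big|n\overline y-\sum_iy_i^*\Big|=o(n).
\]
Set $x=\Pi(y'-y^*)$ and $z=\Pi(y'+y^*)$. Their joint law is invariant under permutations of the coordinates, and $\|z\|^2\le n$. By \eqref{eq:bilinear},
\[
(\Pi y')^\top K(\Pi y')-(\Pi y^*)^\top K(\Pi y^*)=x^\top Kz=o_P(\|K\|_F).
\]
Finally, \eqref{eq:decomp} and \eqref{eq:noise} with $g=0$ show that $(\Pi y^*)^\top K(\Pi y^*)=(\xi^0)^\top K\xi^0+O_P(\|K\|_{\op})$, where $\xi^0=y^*-\pi_1\one$. The lemma follows from \eqref{eq:dejong}.
\end{proof}

Take any sequence of classes, smoothers and alternatives as in the theorem. Put $s_n=n\rho_n(t)$ and $\tau=n\mT\ge s_n$, and note that $s_n$ grows as a positive power of $n$. By \eqref{eq:design}, it suffices to bound the conditional power along an arbitrary sequence of covariate configurations with $\|g\|^2/\tau\to1$ and $\|h\|^2/\tau\to1$. We fix such a sequence. The choice of $N_0$ and \eqref{eq:rho} give
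\begin{equation}\label{eq:tuning}
n\delta_{N_0}=(1-a+o(1))\,s_n,\qquad s_n^2/k_0\to2vt^2/a .
\end{equation}

\medskip\noindent\textbf{$\bullet$ The later stages are negligible.}
Since $N_1\le N_0/\log n$, we have $\sum_{j\ge1}\sqrt{k_j}=o(\sqrt{k_0})=o(s_n)$. Since $1/3<a<1$,
\[
\sum_{j=0}^Jk_j\delta_{N_{j+1}}\lesssim(1+N_0^{1-2a})\log n=o\big(N_0^{(1-a)/2}\big)=o(s_n).
\]
Put $F=\|A_0\|_F$. Proposition~\ref{prop:K} gives $F=O(s_n)$, $\|K\|_{\op}=O(\log n)$ and
\begin{equation}\label{eq:first}
\|K\|_F\le F+o(s_n),\qquad g^\top Kg\ge\tau-\frac{\|(I-V_0)g\|^2}{1-a^2}-o(\tau).
\end{equation}

\medskip\noindent\textbf{$\bullet$ The signal.}
Let $I-V_0=\sum_ru_r\varphi_r\psi_r^\top$ as before, and put $U^2=\sum_r(1-u_r)_+^2$. By \eqref{eq:singular}, $U^2\le k_0/v$. Let $\Gamma$ be diagonal with entries $\sigma_l/\sqrt v$. Then $|\Gamma_{ll}-1|\le|\Gamma_{ll}^2-1|\le|h_l|/v$, so $\|\Gamma-I\|_F\le\|h\|/v$. If $u_r\le1$, the identity $V_0^\top\varphi_r=\varphi_r-u_r\psi_r$ gives
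\[
1-u_r\le\|\Gamma V_0^\top\varphi_r\|+\|(\Gamma-I)\varphi_r\|+\|(\Gamma-I)\psi_r\| .
\]
Minkowski's inequality yields $U\le\|V_0\Gamma\|_F+2\|h\|/v$, and hence $\|V_0\Gamma\|_F^2\ge U^2-4U\|h\|/v$. Now \eqref{eq:onestep} with uniform $q$, followed by \eqref{eq:tuning}, shows that
\begin{equation}\label{eq:bias}
\|(I-V_0)g\|^2\le n\delta_{N_0}\Big(1-\frac{v\|V_0\Gamma\|_F^2}{k_0}\Big)\le(1-a)s_n\Big(1-\frac{vU^2}{k_0}\Big)+o(\tau).
\end{equation}
Here we used $s_nU\|h\|/k_0=O(\sqrt\tau)$.

The inequality $(u-1+a)^2\ge0$ is equivalent to $1-u^2/(1-a^2)\le2(1-u)/(1+a)$. Since $A_0=H_0$, this gives $F\le2U/(1+a)$. Substitute this and \eqref{eq:bias} into \eqref{eq:first}, and use $s_n\le\tau$, to obtain
\begin{equation}\label{eq:amgm}
g^\top Kg\ge\frac{a\tau}{1+a}+\frac{(1+a)vs_nF^2}{4k_0}-o(\tau).
\end{equation}
By the arithmetic--geometric mean inequality, the two main terms sum to at least $s_nF\sqrt{av/k_0}$. With \eqref{eq:tuning} and \eqref{eq:first} we conclude that
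\begin{equation}\label{eq:snr}
g^\top Kg\ge t\sqrt2\,v\|K\|_F-o(\tau).
\end{equation}

\medskip\noindent\textbf{$\bullet$ The power.}
By \eqref{eq:noise}, $R=O_P(\sqrt\tau\log n)=o_P(\tau)$. Passing to a subsequence, assume that $\|K\|_F/\tau$ has a limit, which is finite. If the limit is zero, then $t_\alpha\le o(\tau)$ by \eqref{eq:crit} and $\xi^\top K\xi=o_P(\tau)$ by \eqref{eq:noise}. The power then tends to one by \eqref{eq:amgm}.

Suppose that the limit is positive, so that $\|K\|_{\op}/\|K\|_F\to0$. Generate $\xi_i$ and $\xi_i^0$ from a common uniform variable. Then $\mE(\xi_i-\xi_i^0)^2\le|h_i|$ and $\mE(\xi_i+\xi_i^0)^2\le1$. Independence across $i$ and the zero diagonal give
\[
\mE\big\{(\xi-\xi^0)^\top K(\xi+\xi^0)\big\}^2\le2\sum_i|h_i|\sum_lK_{il}^2\le2\|h\|\,\|K\|_{\op}\|K\|_F=o(\tau^2).
\]
Thus $\xi^\top K\xi=(\xi^0)^\top K\xi^0+o_P(\|K\|_F)$.

Next, $(\overline m-\pi_1)^2=(\|h\|^2-\|g\|^2)/n\to0$, so $\widehat\pi_1\to\pi_1$ in probability. Lemma~\ref{lem:perm} then gives $t_\alpha/(\sqrt2\,v\|K\|_F)\to z_\alpha$ in probability. By \eqref{eq:decomp}, \eqref{eq:dejong} and \eqref{eq:snr}, the lower limit of the power is at least $\Phi(t-z_\alpha)$. \qed

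\subsection{Proof of Lemma~\ref{lem:loo}}

Evaluate $\Psi$ at $(X_1,\dots,X_N,x)$ and set
\[
\widehat m_N(x)=\sum_{l\le N}\Psi_{N+1,l}Y_l+\Psi_{N+1,N+1}\overline Y .
\]
The weights sum to one, and they are nonnegative if the entries of $\Psi$ are. Add an independent pair $(X_{N+1},Y_{N+1})$, and let $\overline Y_{-i}$ be the mean of the labels other than the $i$th. By exchangeability the MISE equals
\[
\frac1{N+1}\,\mE\sum_{i=1}^{N+1}\big\{(\Psi Y)_i-m_i+\Psi_{ii}(\overline Y_{-i}-Y_i)\big\}^2 .
\]
Given the covariates, $\sum_i\{(\Psi Y)_i-m_i\}^2$ has mean at most $(N+1)b+L/4$. Also $\sum_i\Psi_{ii}^2\le L$. The claim follows from $(x+y)^2\le2x^2+2y^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

The upper bound is Theorem~\ref{thm:sharp} with any $t>z_\alpha+z_\beta$. For the lower bound fix $0<t<z_\alpha+z_\beta$ and $\gamma\in(0,1)$, and put
\[
\epsilon^2=\gamma\rho_n(t),\qquad k=\lfloor n^2\epsilon^4/(2v^2t^2)\rfloor .
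\]
Then $\epsilon\to0$ and $k\to\infty$. Let $S=\{1,\dots,k\}$, and let $\mM$ consist of all $m$ with $\max|m-\pi_1|\le2\epsilon$ and $\max m-\min m\le2\epsilon$.

\medskip\noindent\textbf{$\bullet$ The MISE bound.}
Given $N$ observations, let $M_x$ count those at $x$. Put $r=N\epsilon^2/(vk)$ and $\omega=r/(1+r)$, and define
\[
\widehat m_N(x)=\overline Y+\frac\omega{M_x+1}\sum_{l:X_l=x}(Y_l-\overline Y).
\]
The weights are nonnegative and sum to one. Fix $Q$ and $m\in\mM$. Let $\widetilde m$ be the same expression with $\overline Y$ replaced by $\mu=\int m\,dQ$.

Given the covariates, $\widetilde m(x)$ has variance at most $\omega^2(v+2\epsilon)/(M_x+1)$. Its squared bias is
\[
\Big(1-\omega+\frac\omega{M_x+1}\Big)^2(m(x)-\mu)^2\le(1-\omega)^2(m(x)-\mu)^2+\frac{8\omega\epsilon^2}{M_x+1}.
\]
We have $\int(m-\mu)^2dQ\le\epsilon^2$ and $Q\{x\}\,\mE(M_x+1)^{-1}\le1/N$. Hence the MISE of $\widetilde m$ is at most
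\[
(1-\omega)^2\epsilon^2+\big\{8\omega\epsilon^2+\omega^2(v+2\epsilon)\big\}\frac kN\le\Big(1+\frac{10\epsilon}v\Big)\frac{\epsilon^2}{1+r}.
\]
The weighted arithmetic--geometric mean inequality gives $1+r\ge a^{-a}(1-a)^{-(1-a)}r^a$. By the choice of $k$ and \eqref{eq:rho}, it follows that $\epsilon^2/(1+r)\le\gamma^{1+a}C_0N^{-a}$.

Since $|\widehat m_N-\widetilde m|\le|\overline Y-\mu|$, for large $n$ and all $N$ the square root of the MISE of $\widehat m_N$ is at most
\[
\min\big\{(\gamma C_0N^{-a})^{1/2},\,2\epsilon\big\}+\tfrac12N^{-1/2}.
\]
The first entry of the minimum shows that this is at most $(C_0N^{-a})^{1/2}$ for all $N$ above a threshold depending only on $\gamma$ and $a$. The second entry gives the same bound for the finitely many smaller $N$ once $n$ is large, because $C_0\ge1$. So \eqref{eq:mise} holds.

\medskip\noindent\textbf{$\bullet$ The testing error.}
Let $P_X$ be uniform, let $\nu_1,\dots,\nu_k$ be independent uniform signs, and put $m(x)=\pi_1+\epsilon(\nu_x-\overline\nu)$. This function lies in $\mM$ and has mean $\pi_1$. With probability tending to one, $\mT=\epsilon^2(1-\overline\nu^2)\ge\gamma\epsilon^2$.

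We make two changes, each of which alters the average power of any test by $o(1)$. First we drop $\overline\nu$ from $m$. This is allowed by Pinsker's inequality, since the Kullback--Leibler divergence between the two sample laws has mean $O(n\epsilon^2/k)=O(k^{-1/2})$. Second we let the sample size be Poisson with mean $n_+$, apply the test to the first $n$ observations, and accept if there are fewer.

The likelihood ratio of the mixture to the null is now $\mL=\prod_{x\le k}\mL_x$, where
\[
\mL_x=\mE_\nu\prod_{i:X_i=x}(1+\nu_x\theta\zeta_i),\qquad\theta=\frac\epsilon{\sqrt v},\qquad\zeta_i=\frac{Y_i-\pi_1}{\sqrt v}.
\]
Under the null the $\mL_x$ are i.i.d.\ with mean one. Put $\kappa=n_+\theta^2/k$, so that $k\kappa^2/2\to t^2$. For $p\le4$ and independent uniform signs $\nu^{(1)},\dots,\nu^{(p)}$, the Poisson generating function gives
\[
\mE_0\mL_x^p=\mE_\nu\exp\Big[\frac{n_+}k\Big\{\mE_\zeta\prod_{j\le p}(1+\nu^{(j)}\theta\zeta)-1\Big\}\Big].
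\]
The exponent has mean zero over the signs, and it equals $\kappa\{\sum_{j<j'}\nu^{(j)}\nu^{(j')}+O(\theta)\}$. Therefore $\mE_0\mL_x^p=1+\binom p2\kappa^2/2+o(\kappa^2)$, and
\[
k\,\mE_0(\mL_x-1)^2\to t^2,\qquad k\,\mE_0(\mL_x-1)^4\to0 .
\]
It follows that $\sum_x(\mL_x-1)$ is asymptotically $N(0,t^2)$ by Lyapunov's theorem. Also $\sum_x(\mL_x-1)^2\to t^2$ and $\max_x|\mL_x-1|\to0$ in probability. Expanding the logarithm shows that $\log\mL$ converges to $N(-t^2/2,t^2)$ under the null.

By the Neyman--Pearson lemma and Le Cam's third lemma, the average power of any level $\alpha$ test is at most $\Phi(t-z_\alpha)+o(1)$, and $\Phi(t-z_\alpha)<1-\beta$. Thus $\rho_n^\star(\mM)\ge\gamma^2\rho_n(t)$ for large $n$. Let $\gamma\uparrow1$ and $t\uparrow z_\alpha+z_\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}\label{sec:RS}

The upper bound is Corollary~\ref{cor:rate}(i). For the lower bound take a prime $p\ge n^3$ and let $S=\mathbb F_p^2$. By a \emph{graph} we mean the graph of a polynomial over $\mathbb F_p$ of degree less than $n$. Two distinct graphs share fewer than $n$ points. Define $\epsilon$ by $38\,\epsilon^{2(1-a)}n^a=1$, so that $\epsilon^2\asymp n^{-a/(1-a)}$, and put
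\[
\mM=\big\{\pi_1+\epsilon(\mI_G-\mI_{G'}):G,G'\text{ are graphs}\big\}.
\]

\medskip\noindent\textbf{$\bullet$ A partition for each design.}
Fix a distribution $Q$ on $S$ and $\gamma\in(0,1]$. Call a point heavy if its mass exceeds $\gamma^2/(5n)$, and let $Q'$ be the restriction of $Q$ to the other points. Call a graph $G$ heavy if $Q'(G)>\gamma$.

There are fewer than $2/\gamma$ heavy graphs. Otherwise take $r=\lceil2/\gamma\rceil\le3/\gamma$ of them. By Bonferroni's inequality their union has $Q'$-mass at least
\[
r\gamma-\binom r2\frac{\gamma^2}5\ge2-\frac9{10}>1,
\]
which is impossible.

Give its own cell to each heavy point and to each point lying on two heavy graphs. Make one cell of the remainder of each heavy graph, and one cell of everything else. The number of cells is at most
\[
5n/\gamma^2+2n/\gamma^2+2/\gamma+1\le10n/\gamma^2 .
\]
The indicator of a heavy graph is constant on cells. The indicator of any other graph is within squared $L_2(Q)$ distance $\gamma$ of its restriction to the heavy points, which is constant on cells. So every $m\in\mM$ is within squared distance $4\epsilon^2\gamma$ of a function that is constant on cells.

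\medskip\noindent\textbf{$\bullet$ The MISE bound.}
Put $N_*=n/\epsilon^2$, so that $38\epsilon^2N_*^a=1$. For $N\ge N_*$ take $\gamma=(N_*/N)^{1/3}$. Apply Lemma~\ref{lem:loo}, where $\Psi$ averages over the cells built from the empirical distribution of the $N+1$ points. The resulting smoother has nonnegative weights, and its MISE is at most
\[
8\epsilon^2\gamma+\frac{30n}{\gamma^2N}=38\epsilon^2(N_*/N)^{1/3}\le38\epsilon^2(N_*/N)^a=N^{-a}.
\]
The inequality uses $a\le1/3$. For $N<N_*$ use the estimator $\overline Y$. Its MISE is at most $1/(4N)+\epsilon^2\le(1/4+1/38)N^{-a}$. So \eqref{eq:mise} holds.

\medskip\noindent\textbf{$\bullet$ The testing error.}
Choose two polynomials $f_+$ and $f_-$ of degree less than $n$ independently and uniformly, with graphs $G_+$ and $G_-$. Let $P_X$ be the law of $X=(T,f_B(T))$, where $T$ is uniform on $\mathbb F_p$ and $B$ is an independent uniform sign. Let $m=\pi_1+\epsilon(\mI_{G_+}-\mI_{G_-})$. Then
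\[
m(X)=\pi_1+\epsilon B\,\mI\{f_+(T)\ne f_-(T)\}.
\]
Thus $\int m\,dP_X=\pi_1$. Moreover $\mT\ge\epsilon^2(1-n/p)\ge\epsilon^2/2$ unless $f_+=f_-$, which has probability $p^{-n}$.

Condition on distinct values of $T_1,\dots,T_n$. By polynomial interpolation, the $2n$ values $f_\pm(T_i)$ are i.i.d.\ uniform on $\mathbb F_p$. Under the mixture the observations are therefore conditionally independent. For each $i$, the pair $\big(f_{B_i}(T_i),\mI\{f_+(T_i)\ne f_-(T_i)\}\big)$ is independent of $B_i$ and has a uniform first coordinate. Averaging over $B_i$ shows that $Y_i$ is Bernoulli$(\pi_1)$ and independent of $X_i$.

This is exactly the conditional law of the data under the null with $P_X$ uniform on $S$. The total variation distance between the mixture and this null is at most the probability of a tie among the $T_i$, which is at most $n^2/p\le1/n$. So every level $\alpha$ test has average power at most $\alpha+1/n$, and $\rho_n^\star(\mM)\ge\epsilon^2/2$ for large $n$. \qed

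\subsection{Proof of Proposition~\ref{prop:necessary}}

\noindent\textbf{$\bullet$ Part (i).}
Train the estimator on $\lfloor n/3\rfloor$ observations. On the remaining observations, let $f$ and $g$ be the centered vectors of fitted and true regression values, and let $Y$ be the vector of labels. Use the statistic $f^\top Y$ and permute only these labels.

We have $\mE\|f-g\|^2\le n\delta_{\lfloor n/3\rfloor}$. By Markov's inequality and \eqref{eq:design}, if $C$ is large, then with probability at least $1-\beta/2$ both $\|g\|^2\ge n\mT/4\ge C/4$ and $\|f-g\|\le\|g\|/2$. On this event $f\ne0$ and
\[
f^\top g\ge\|g\|^2/2\ge\|f\|\,\|g\|/3 .
\]
Given the training data and the covariates, $f^\top Y$ has mean $f^\top g$ and variance at most $\|f\|^2/4$. Its permutation distribution has mean zero and variance at most $\|f\|^2/2$. Two applications of Chebyshev's inequality finish the proof.

\medskip\noindent\textbf{$\bullet$ Part (ii).}
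We use the standard family of parity functions. Put $\epsilon^2=cn^{-a}$, $d=\lceil2n\epsilon^2/v\rceil$ and $S=\{-1,1\}^d$. Let $\mM$ consist of the constants and the functions $\pi_1+\epsilon\prod_{i\in A}x_i$ for nonempty $A\subseteq\{1,\dots,d\}$.

Under the uniform design the parities are centered and orthonormal. Each of these alternatives has $\mT=\epsilon^2$, and the $\chi^2$ divergence of their uniform mixture from the null is
\[
\frac{(1+\epsilon^2/v)^n-1}{2^d-1}\le\frac{e^{d/2}}{2^d-1}\to0 .
\]
Hence $\rho_n^\star(\mM)\ge\epsilon^2$ for large $n$.

For $N\le n$, the estimator $\overline Y$ has MISE at most $1/(4N)+\epsilon^2\le(1/4+c)N^{-a}$. For $N>n$, use least squares over the finite set $\mathcal F$ formed by the nonconstant members of $\mM$ and the constants $0,1/N,\dots,1$. By Theorem~7.1 of \citet{gyorfi2002}, least squares over a finite set of $[0,1]$-valued functions has MISE at most
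\[
2\min_{f\in\mathcal F}\int(f-m)^2dQ+C'\,\frac{1+\log|\mathcal F|}N
\]
for every $Q$, with a universal $C'$. Here this is at most $(2C'c/v)N^{-a}+O(N^{-1}\log N)$. It is below $N^{-a}$ when $c$ is small and $n$ is large.

\medskip\noindent\textbf{$\bullet$ Part (iii).}
Take the pairs $(P_X,m)$ of Section~\ref{sec:RS} with $f_+\ne f_-$, but now with $\epsilon^2=n^{-a}/32$. The bound on the testing error did not use the value of $\epsilon$, so only the smoother remains to be constructed. For $N<16n$ use $\overline Y$, whose MISE is at most $1/(4N)+\epsilon^2\le N^{-a}$.

For $N\ge16n$, list the graphs that contain at least $2n$ distinct points among the $N+1$ given ones. If there are exactly two, use the partition that they generate, and otherwise use the trivial partition. Apply Lemma~\ref{lem:loo} with $L=4$. At a null pair, $b=0$.

At one of our alternatives, a graph other than $G_\pm$ meets the support in fewer than $2n$ points. So $b=0$ unless $G_+$ or $G_-$ is missing from the list. Until $2n$ points of such a graph have been seen, each draw reveals a new one with probability at least $1/4$. By Chebyshev's inequality,
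\[
\mE b\le2\,\mP\{\text{Binomial}(N,1/4)<2n\}\le24/N .
\]
The MISE is therefore at most $60/N$, which is below $N^{-a}$ for large $n$. \qed

\end{document}
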